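# SHARP LARGE DEVIATIONS FOR BAYESIAN CREDIBLE BOUNDS OF VOLATILITY IN THE NONERGODIC CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar volatility parameter is estimated from $n$ observations of a diffusion on a fixed time interval. The coefficients are smooth and bounded, the prior is smooth and positive, and the volatility and its derivative in the parameter stay away from zero. Random Fisher information and leverage are allowed. For some $c_0>0$, a one-sided quasi-posterior credible bound of level $1-\alpha$ fails with probability $\alpha\{1+O(\sqrt{\log(1/\alpha)/n})\}$, uniformly for $e^{-c_0n}\le\alpha\le1/2$. For $\alpha=e^{-cn}$, $0<c\le c_0$, this probability is asymptotic to $\rho(c)\alpha$, where $\rho$ is given by an explicit Feynman-Kac formula. Cramér type theorems follow for the Bayes estimator and for studentized realized variance.

## 1. Introduction and Preliminaries

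By the Bernstein-von Mises theorem, a credible bound of level $1-\alpha$ fails with probability tending to $\alpha$. For i.i.d. observations, rates in that theorem were found by Strasser [20] and Hipp and Michel [14], and the coverage error was studied by Welch and Peers [24]. An absolute error of order $n^{-1/2}$ says little when $\alpha$ is much smaller than $n^{-1/2}$. What matters then is the ratio of the true to the nominal error probability. For independent observations, sharp tail asymptotics go back to Cramér and to Bahadur and Ranga Rao [1]; see Woodroofe [25] and Jensen [15] for likelihood ratios. Dudley and Haughton [8] approximated posterior probabilities themselves with small relative error.

Volatility estimation on a fixed interval is *nonergodic*: the Fisher information is random and the estimators are asymptotically mixed normal (Genon-Catalot and Jacod [11], Uchida and Yoshida [23]). Bishwal [3] studied rates for the posterior and the Bayes estimator of a multiplicative volatility parameter, whose information is deterministic, and left open both the nonergodic case and nonuniform rates.

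Three groups of results come closest. Yoshida [26] and Podolskij and Yoshida [19] obtained Edgeworth expansions for mixed normal limits, with absolute error $o(n^{-1/2})$, under nondegeneracy in Malliavin's sense. The Cramér type theorems for martingales of Grama and Haeusler [12] and Fan, Grama, Liu and Shao [9] need a conditional variance close to a constant. Large deviations of realized variance are known on the logarithmic scale when the volatility is deterministic or independent of the driving noise [6, 7, 16].

Consider the model
$$dY_t=b(X_t)dt+\sigma(X_t,\theta)dW_t,\qquad dX_t=\mu(X_t)dt+\sum_{j=1}^m\nu_j(X_t)dB^j_t,\qquad t\in[0,1].\tag{1.1}$$
Here $X_0\in\mathbb R^d$ is fixed, $B$ is a standard Brownian motion, $W=B^1$, and $\theta$ lies in a bounded open interval $\Theta$. Time and $Y$ may be coordinates of $X$. At $t_i=i/n$ we observe $Y$ and those coordinates of $X$ on which $\sigma$ depends. The functions $b,\mu,\nu_j$ need not be known. We assume throughout:

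(A1) $\sigma>0$. The functions $b,\mu,\nu_j$ on $\mathbb R^d$ and $l:=\log\sigma^2$ on $\mathbb R^d\times\bar\Theta$ are of class $C_b^\infty$, that is, bounded together with all their derivatives.

(A2) $\inf|\dot l|>0$, where a dot denotes differentiation in the parameter.

(A3) The prior density $\lambda$ is positive and $C^\infty$ on $\bar\Theta$.

Put $X_i=X_{t_i}$ and $\Delta Y_i=Y_{t_i}-Y_{t_{i-1}}$. The quasi-posterior $\mathcal R_n$ has density proportional to $\lambda e^{\mathbb H_n}$, where
$$\mathbb H_n(\psi)=-\frac12\sum_{i=1}^n\Big\{l(X_{i-1},\psi)+\frac{n(\Delta Y_i)^2}{\sigma^2(X_{i-1},\psi)}\Big\}.$$
Let $\widetilde\theta_n$ be its mean, and let $T_n$ be $\widetilde\theta_n-\theta$ divided by the posterior standard deviation. Put $U_n=\mathcal R_n\{\psi\le\theta\}$. The lower credible bound of level $1-\alpha$ fails on the event $\{U_n\le\alpha\}$. Upper bounds are covered by the reflection $\psi\mapsto-\psi$.

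The main result, Theorem 2.6, states that under (A1)–(A3) there is $c_0>0$ for which
$$\Big|\frac{P(U_n\le\alpha)}{\alpha}-1\Big|\le C\sqrt{\frac{\log(1/\alpha)}n}\quad(e^{-c_0n}\le\alpha\le\tfrac12),\qquad e^{cn}P(U_n\le e^{-cn})\to\rho(c)\quad(0<c\le c_0),$$
and it identifies $\rho$. No ellipticity of $X$ and no nondegeneracy of the law of the information is assumed. Section 3 treats $T_n$ and realized variance.

The proof writes $P$ as a mixture of tilted laws, as in sequential analysis [25, 4]. It then generates all these laws from one noise and differentiates the data in the parameter. This device is familiar from higher order likelihood theory and fiducial inference [10, 13], and is related to Sweeting's approach to mixed normality [22].

At exponentially small levels a further difficulty appears. The Kullback-Leibler divergence is a random function of the tilt which need not be monotone, and a change of variables breaks down at its critical points. Lemma 2.3 shows that near such points the divergence must be sensitive to the noise. This permits an integration by parts of Malliavin type, which we carry out in finite dimension by the Gaussian rotation of Maurey and Pisier [18].

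### Tilted laws

Write $\varepsilon=n^{-1/2}$, $\bar\Phi=1-\Phi$, $\mathfrak n=\Phi'$ and $z_\alpha=\bar\Phi^{-1}(\alpha)$. Constants $C$ do not depend on $n$, which may be taken large. Put
$$\tau(x,\psi)=\frac{\sigma^2(x,\psi)}{\sigma^2(x,\theta)},\quad s=\sqrt\tau,\quad k=\tau-1,\quad\kappa=1-\frac1\tau,\quad\xi_i=\frac{\Delta W_i}\varepsilon,\quad\eta_i=\frac{\Delta Y_i}{\varepsilon\sigma(X_{i-1},\theta)}.$$
A subscript $i$ on $\tau$ or $\kappa$ means evaluation at $X_{i-1}$. We call $(X_i,\eta_i,\xi_i)_{i\le n}$ the *sample*, and define the following functions of it:
$$f(\psi)=\frac{\mathbb H_n(\theta)-\mathbb H_n(\psi)}n=\frac1{2n}\sum\{\log\tau_i(\psi)-\kappa_i(\psi)\eta_i^2\},$$
$$D_\phi(\psi)=\frac1{2n}\sum\{\log\tau_i(\psi)-\kappa_i(\psi)\tau_i(\phi)\},\qquad R(\psi)=\frac12\sum\kappa_i(\psi)(\eta_i^2-\xi_i^2).$$

Let $I=[\theta-\delta_0,\theta+\delta_0]$ and $I'=[\theta-2\delta_0,\theta+2\delta_0]\subset\Theta$. By (A1) and (A2), we can fix $\delta_0$ so that $|\kappa|\le1/4$ on $I'$ and, for all samples and all $\phi\in I$,
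$$D_\phi''\ge1/C\ \text{ on }I',\qquad D_\phi(\psi)-D_\phi(\phi)\ge(\psi-\phi)^2/C\ \text{ on }\bar\Theta.\tag{1.2}$$

Let $Q_\phi$ have $P$-density $\prod_i\tau_i(\phi)^{-1/2}e^{\kappa_i(\phi)\xi_i^2/2}=e^{-nf(\phi)-R(\phi)}$. It is a probability measure under which $\xi_i$ is conditionally $\mathcal N(0,\tau_i(\phi))$. By Fubini's theorem, every function $g\ge0$ of the sample satisfies
$$E[g]=\int_IE_{Q_\phi}[g\varpi]\,d\phi,\qquad\varpi:=\Big(\int_Ie^{-nf(\psi)-R(\psi)}d\psi\Big)^{-1}.\tag{1.3}$$

### A smooth coupling

Let $N=1000$, and let $W^0,\dots,W^N$ be independent Brownian motions, independent of $B$. For $v\in[-1,1]^N$ put
$$W(v)=\frac{W^0+\sum_jv_jW^j}{\sqrt{1+|v|^2}},\qquad\zeta_i=\frac{W_{t_i}(v)-W_{t_{i-1}}(v)}\varepsilon.$$
For each $v$, $W(v)$ is a standard Brownian motion. Moreover $\nabla_vW(v)$ is an $N$-dimensional Brownian motion independent of $W(v)$, whose covariance matrix is bounded below uniformly in $v$.

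For the $i$-th step, put $\hat B_t=(B_{t_{i-1}+t/n}-B_{t_{i-1}})/\varepsilon$. Let $\hat B(y)$ be $\hat B$ with $ty$ added to its first coordinate. Solve
$$d\mathcal X_t=\varepsilon^2\mu(\mathcal X_t)dt+\varepsilon\sum_j\nu_j(\mathcal X_t)d\hat B^j_t(y),\quad\mathcal X_0=x,$$
$$\mathcal Y=\frac1{\sigma(x,\theta)}\Big\{\varepsilon\int_0^1b(\mathcal X_t)dt+\int_0^1\sigma(\mathcal X_t,\theta)d\hat B^1_t(y)\Big\},$$
and take a version that is smooth in $(\varepsilon,x,y)\in[-1,1]\times\mathbb R^{d+1}$ (Kunita [17, Section 4.6]). Given $X_{i-1}=x$, set
$$\xi_i=s(x,\phi)\zeta_i,\qquad(X_i,\eta_i)=(\mathcal X_1,\mathcal Y)\big|_{y=\xi_i-\hat B^1_1}.$$
This recursion produces a *coupled sample*, smooth in $(\phi,v)$.

We consider smooth random fields indexed by some of $\psi\in\bar\Theta$, $\phi\in I$, $v$, and one more variable $v_0\in[-1,1]$. A sequence of such fields belongs to $\mathcal S$ if the field and each of its derivatives are bounded in every $L^q$, uniformly in $n$ and in the index. By Sobolev's inequality, their suprema over the index are then bounded in every $L^q$. The class $\mathcal S$ is closed under sums, products, composition with $C_b^\infty$ functions, and substitution of a $\bar\Theta$-valued member for $\psi$.

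**Lemma 1.1.** *The coupled sample has law $Q_\phi$ for each $(\phi,v)$, and the conditional mean of $\eta_i^2-\xi_i^2$ given the past is $O(\varepsilon^2)$. For this sample,*
$$f=D_\phi-\varepsilon A-\varepsilon^2R,\qquad A(\psi):=\frac\varepsilon2\sum\kappa_i(\psi)\tau_i(\phi)(\zeta_i^2-1).$$
*The fields $A$, $R$ and $n^{-1}\sum g(X_{i-1},\psi,\phi)$, $g\in C_b^\infty$, belong to $\mathcal S$.*

*Proof.* Write $\Xi(y)=(\mathcal X_1,\mathcal Y)$ and $\xi=\hat B^1_1$, and let $\pi$ be the density of $s\zeta_i$. By Girsanov's theorem, for $g\ge0$,
$$\begin{aligned}Eg\big(s\zeta_i,\Xi(s\zeta_i-\xi)\big)&=\int E\big[\pi(y+\xi)g(y+\xi,\Xi(y))\big]dy\\&=\int E\big[\pi(\xi)g(\xi,\Xi(0))e^{y\xi-y^2/2}\big]dy=E\Big[\frac{\pi(\xi)}{\mathfrak n(\xi)}g(\xi,\Xi(0))\Big].\end{aligned}$$
Since $(\xi,\Xi(0))$ is one step of (1.1), this identifies the law.

The derivatives of $\mathcal X$ solve linear equations with drift coefficient $O(1+|y|)$, bounded diffusion coefficient, and forcing terms polynomial in $y$ and in lower derivatives. By Itô's formula and Gronwall's lemma, all derivatives of $\mathcal X_1-x$ and $\mathcal Y$ have $L^q$ norms at most $Ce^{C|y|}$. The same holds for their suprema over unit intervals in $y$. The substituted value of $y$ and its derivatives have Gaussian tails. Summing over unit intervals, we see that after the substitution all derivatives in $(\varepsilon,x,\phi,v)$ are bounded in $L^q$.

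The fields $\mathcal X_1-x$ and $\eta_i^2-\xi_i^2$ vanish at $\varepsilon=0$. They are unchanged when $\varepsilon$ and all the Brownian motions change sign, so their means are even in $\varepsilon$. Hence each of them, say $H_i$, satisfies
$$\|\partial H_i\|_q\le C\varepsilon,\qquad|E\,\partial H_i|\le C\varepsilon^2$$
for every derivative $\partial$ of order $\ge0$ in the variables other than $\varepsilon$. So do the summands of $A$ and $R$.

For variables $P_{i-1}$ measurable with respect to the past, Burkholder's inequality now gives
$$\Big\|\sum_{i\le j}(\partial H_i)(X_{i-1})P_{i-1}\Big\|_q^2\le\frac Cn\sum_{i\le j}\|P_{i-1}\|_q^2.$$
By the chain rule, every derivative of $X_j$, $A$ or $R$ is a finite sum of such sums, with $P_{i-1}$ a product of derivatives of $X_{i-1}$. The highest derivative enters linearly. Induction on the order and the discrete Gronwall lemma bound the derivatives of $X_j$, and the remaining assertions follow. □

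For $a>0$ put $R^*=\sup_{\bar\Theta}|R|$ and
$$\mathcal E_n(a)=\{\max_i(|\xi_i|\vee|\eta_i-\xi_i|)\le a\sqrt n\},\qquad\Omega_n=\mathcal E_n(a)\cap\{\|f-D_\theta\|_{C^6(\bar\Theta)}\le a\}.$$

**Lemma 1.2.** *(a) For each $a>0$, $P(\Omega_n^c)+\sup_{\phi\in I}Q_\phi(\mathcal E_n(a)^c)\le Ce^{-n/C}$.*

*(b) For each $q\ge1$ there is $a_q>0$ such that $\sup_{\phi\in I}E_{Q_\phi}[e^{qR^*};\mathcal E_n(a_q)]\le C$.*

*Proof.* Let $e_i=\eta_i-\xi_i$. The Burkholder-Davis-Gundy constant for continuous martingales is $O(\sqrt q)$ [2]. Two applications bound the conditional $L^q(P)$ norm of $e_i$ by $C\varepsilon q$. Thus $|e_i|/\varepsilon$, $\xi_i^2$ and $\eta_i^2$ have a bounded conditional exponential moment. This persists under $Q_\phi$, whose one-step density is bounded in $L^2$ because $|\kappa|\le1/4$. The bound for $\mathcal E_n(a)^c$ follows.

Under $P$, Bernstein's inequality for martingales gives exponential bounds for the deviations of $n^{-1}\sum\eta_i^2$ from $1$, and of each derivative of $f-D_\theta$ from $0$ at a fixed $\psi$. When $n^{-1}\sum\eta_i^2\le2$, the seventh derivative is bounded, so finitely many $\psi$ suffice. This proves (a).

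Let $d_i=\eta_i^2-\xi_i^2$ and $E_i=\{|\xi_i|\vee|e_i|\le a\sqrt n\}$. On $E_i$ we have $|d_i|\le3a|e_i|/\varepsilon$. For bounded $t$ and small $a$, conditionally on the past under $Q_\phi$,
$$E[e^{td_i};E_i]\le1+tEd_i+|t|E[|d_i|;E_i^c]+t^2E[d_i^2e^{3a|te_i|/\varepsilon}]\le1+C/n.$$
Hence $E_{Q_\phi}[e^{\pm2qR(\psi)};\mathcal E_n(a_q)]\le C$ for all $\psi$. Since $R(\theta)=0$,
$$e^{qR^*}\le\sum_\pm\Big(1+q\int_\Theta|R'|e^{\pm qR}d\psi\Big).$$
Now use $R\in\mathcal S$ and the Cauchy-Schwarz inequality. □

### Two limiting diffusions

Let $\mathcal L$ be the generator of $X$, and let $\nu_j$ act on scalar functions as a directional derivative. With $\sigma=\sigma(\cdot,\theta)$, put $\beta_0=b/\sigma$, $\beta_j=\nu_j\sigma/\sigma$ and $|\beta|^2=\sum_{j\ge1}\beta_j^2$. With $k=k(x,\phi)$, define
$$\mu^\phi=\mu+\frac k2(\nabla\nu_1)\nu_1,\qquad\hat\mu^\phi=\mu^\phi+\frac k2\sum_{j\ge1}\beta_j\nu_j+k\Big\{\beta_0+\frac{1+3k}2\beta_1\Big\}\nu_1,\tag{1.4}$$
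$$V(x,\phi)=\frac k2\Big\{\beta_0^2+\frac{|\beta|^2}2+\frac{\nu_1b+\mathcal L\sigma}\sigma\Big\}+\frac{k^2}2\Big\{3\beta_0\beta_1+|\beta|^2+2\beta_1^2+\frac{\nu_1\nu_1\sigma}\sigma\Big\}+\frac{15}8k^3\beta_1^2.\tag{1.5}$$
Let $X^\phi$ start at $X_0$ and solve
$$dX^\phi=\mu^\phi dt+s\nu_1\,dW(v)+\sum_{j\ge2}\nu_j\,dB^j,\tag{1.6}$$
with coefficients evaluated at $(X^\phi_t,\phi)$. Let $\hat X^\phi$ solve the same equation with drift $\hat\mu^\phi$.

**Lemma 1.3.** *(a) The coupled sample satisfies $\|X_i-X^\phi_{t_i}\|_q\le C\varepsilon$, uniformly in $i,\phi,v$.*

*(b) For fixed $\phi\in I$, the pair $((X_{[nt]})_{t\le1},R(\phi))$ converges in law to a pair $(X^\phi,R^\phi)$ such that, for bounded measurable $g$,*
$$E[g(X^\phi)e^{R^\phi}]=E\Big[g(\hat X^\phi)\exp\int_0^1V(\hat X^\phi_t,\phi)dt\Big].$$

*Proof.* In one step, the tilt changes the law of $\xi=\hat B_1^1$ to $\mathcal N(0,\tau)$ and leaves conditional laws given $\xi$ unchanged. The stochastic Taylor formula gives, in every $L^q$,
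$$\mathcal X_1-x=\varepsilon\sum_j\nu_j\hat B^j_1+\varepsilon^2\Big\{\mu+\sum_{j,j'}(\nabla\nu_{j'})\nu_j\int_0^1\hat B^jd\hat B^{j'}\Big\}+O(\varepsilon^3).$$
The braces have tilted mean $\mu^\phi$, since $\int\hat B^1d\hat B^1=(\xi^2-1)/2$ and the other integrals remain centered. So the coupled chain is the Euler scheme for (1.6), perturbed by terms whose partial sums are $O(\varepsilon)$ in $L^q$. Gronwall's lemma gives (a).

Similarly $\eta=\xi+\varepsilon\eta'+\varepsilon^2\eta''+O(\varepsilon^3)$, where $\eta'=\beta_0+\sum_{j\ge1}\beta_j\int_0^1\hat B^jd\hat B^1$ and
$$E[\eta'|\xi]=\beta_0+\beta_1\frac{\xi^2-1}2,\qquad\operatorname{Var}(\eta'|\xi)=\Big(\frac{\xi^2}3+\frac16\Big)\sum_{j\ge2}\beta_j^2,\qquad E[\eta'\hat B_1^j|\xi]=\frac{\beta_j\xi}2\quad(j\ge2),$$
$$E[\eta''|\xi]=\frac{\nu_1b+\mathcal L\sigma}{2\sigma}\,\xi+\frac{\nu_1\nu_1\sigma}{6\sigma}(\xi^3-3\xi).$$
The increment of $R(\phi)$ is $\varepsilon\kappa\xi\eta'+\varepsilon^2\kappa(\eta'^2/2+\xi\eta'')+O(\varepsilon^3)$, and $\xi\eta'$ is centered.

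Thus the increments of the joint chain have mean and covariance equal to $\varepsilon^2$ times $C_b^\infty$ functions, up to $O(\varepsilon^3)$, and third absolute moments $O(\varepsilon^3)$. The chain converges to the diffusion with these coefficients [21, Theorem 11.2.3]. By Girsanov's theorem, weighting by $e^{R^\phi}$ adds the drift and the potential
$$\kappa E\Big[\xi\eta'\sum_j\nu_j\hat B^j_1\Big]\qquad\text{and}\qquad\kappa E\Big[\frac{\eta'^2}2+\xi\eta''\Big]+\frac{\kappa^2}2E[\xi^2\eta'^2].$$
Inserting $\kappa=k/\tau$, $E\xi^2=\tau$, $E\xi^4=3\tau^2$ and $E\xi^6=15\tau^3$ gives $\hat\mu^\phi-\mu^\phi$ and $V$. □

## 2. Large Deviations in the Bernstein-von Mises Theorem

By (1.2), a function $f$ that is close enough in $C^6$ to some $D_\phi$, $\phi\in I$, has a unique minimizer $\widehat\theta$, and $f''\ge1/C$ on $I'$. Put $\Delta=\widehat\theta-\theta$ and
$$q_1=f''(\widehat\theta),\quad q_2=2\int_0^1(1-t)f''(\widehat\theta-t\Delta)dt,\quad q_3=\int_0^1f''(\widehat\theta-t\Delta)dt,\quad q_4=f'''(\widehat\theta),$$
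$$Z=Z(f)=(\widehat\theta,q_1,q_2,q_3,q_4),\qquad r=\Delta\sqrt{q_2},\qquad w=\frac{\lambda(\theta)\sqrt{q_1q_2}}{\lambda(\widehat\theta)\,q_3}.$$
Then $r^2=2\{f(\theta)-f(\widehat\theta)\}$ and $f'(\theta)=-q_3\Delta$. Thus $\sqrt n\,r$ is the signed root of the quasi-likelihood ratio statistic. Also $|w-1|+|q_2/q_1-1|\le C|\Delta|$.

If $\|f-D_\theta\|_{C^6}\le a$, then $|\Delta|\le Ca$. We fix $a\le a_2$ so small that, for all such $f$, $|\Delta|\le\delta_0/2$, both $w$ and $q_2/q_1$ lie in $[0.9,1.1]$, and the next lemma holds. Away from the values of $Z$ that arise from such $f$, we modify $w$ to a function in $C_b^\infty(\mathbb R^5)$ with values in $[0.8,1.2]$.

The first lemma is Laplace's method; compare [8].

**Lemma 2.1.** *On $\Omega_n$, with nonrandom constants:*

*(a) $U_n=w\,\bar\Phi(\sqrt n\,r)(1+O(\varepsilon))$ if $\sqrt n\,r\ge-1$, and $U_n\ge0.8$ otherwise.*

*(b) $\widetilde\theta_n=\widehat\theta+O(1/n)$ and $T_n=\Delta\sqrt{nq_1}+O(\varepsilon)$.*

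*(c) $\varpi\le C\sqrt n\,\mathfrak n(\sqrt n\,r)e^{R^*}$. If $\|R\|_{C^2}\le Cn^{1/8}$, then $\varpi=\sqrt{nq_1}\,\mathfrak n(\sqrt n\,r)e^{R(\widehat\theta)}(1+O(\varepsilon))$.*

*Proof.* Outside $I$, $f-f(\widehat\theta)$ exceeds a positive constant independent of $a$, whereas $r^2\le Ca^2$. For small $a$, the contribution of $\Theta\setminus I$ is therefore exponentially small relative to $\bar\Phi(\sqrt n\,r)$.

On $I$ use the coordinate $y=\operatorname{sign}(\psi-\widehat\theta)\{2(f(\psi)-f(\widehat\theta))\}^{1/2}$. This map and its inverse $\psi(y)$ have bounded $C^4$ norms, and $\theta$ corresponds to $y=-r$. The posterior density of $y$ is proportional to $e^{-ny^2/2}\pi(y)$, where $\pi(y)=\lambda(\psi(y))\psi'(y)$. Here $\log\pi$ is bounded in $C^3$, and
$$\pi(0)=\lambda(\widehat\theta)/\sqrt{q_1},\qquad\pi(-r)=\lambda(\theta)\sqrt{q_2}/q_3.$$
The mean overshoot of a standard normal variable over any level $\ge-1$ is bounded. Hence, with relative error $O(\varepsilon)$, we may replace $\pi$ by $\pi(-r)$ in the numerator of $U_n$ and by $\pi(0)$ in the denominator. If $\sqrt n\,r<-1$, then $U_n\ge\Phi(1)-C\varepsilon$. This gives (a).

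The posterior moments of $y$ of orders $1,2,3,4$ are $O(n^{-1})$, $n^{-1}+O(n^{-2})$, $O(n^{-2})$ and $O(n^{-2})$. Expanding $\psi(y)$ gives (b).

The inequality in (c) follows from the same substitution. For the second assertion, write
$$e^{R(\widehat\theta)-R(\psi(y))}=1-R'(\widehat\theta)\psi'(0)y+O\big(n^{1/4}y^2e^{Cn^{1/8}|y|}\big).$$
The linear term integrates to zero against $e^{-ny^2/2}$, and the last term contributes $O(n^{-3/4})$. □

We now extend these statistics smoothly to every coupled sample. Let $\chi_0$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
$$\chi=\chi_0\Big(n^{-1/4}\sum_{j\le7}\int_\Theta(|\partial_\psi^jA|^2+|\partial_\psi^jR|^2)d\psi\Big),\qquad\bar f=D_\phi-\varepsilon\chi A-\varepsilon^2\chi R.$$
Then $\|\chi A\|_{C^6}+\|\chi R\|_{C^6}\le Cn^{1/8}$ always. Let $\bar\theta,\bar q_j,\bar Z,\bar r$ be computed from $\bar f$. They agree with the original statistics on $\mathcal G=\{\chi=1\}\cap\mathcal E_n(a)$. By Lemmas 1.1 and 1.2, $P(\mathcal G^c)$ is smaller than every power of $1/n$, uniformly in $(\phi,v)$.

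Write $\delta=\phi-\theta$ and $\iota(x,\phi)=(\tau-1-\log\tau)/\delta^2$. By (A1) and (A2), $\iota\in C_b^\infty$ and $\iota\ge\gamma_0^2$ for some $\gamma_0>0$. Define the positive fields $\gamma_n,\gamma,G$ by
$$\gamma_n^2=\frac1n\sum\iota(X_{i-1},\phi),\qquad\gamma^2=\int_0^1\iota(X^\phi_t,\phi)dt,\qquad G=\sqrt{\bar q_1}\,e^{\chi R(\bar\theta)}.$$

**Lemma 2.2.** *The fields $\bar Z$ and $G$ belong to $\mathcal S$. The fields $\bar Z-Z(D_\phi)$, $\bar r-\delta\gamma_n$ and $(G-\gamma_n)|_{\phi=\theta}$ belong to $\varepsilon\mathcal S$. Moreover, $|\bar r-\delta\gamma_n|\le Cn^{-3/8}$ always.*

*Proof.* Implicit differentiation of $\bar f'(\bar\theta)=0$ gives $\bar\theta\in\mathcal S$. Since $D_\phi'(\phi)=0$,
$$\bar\theta-\phi=-\bar f'(\phi)\Big/\int_0^1\bar f''(\phi+t(\bar\theta-\phi))dt$$
lies in $\varepsilon\mathcal S$ and is always $O(n^{-3/8})$. By Taylor's formula the same is true of $\bar Z-Z(D_\phi)$. The value of $r$ for the function $D_\phi$ is $\delta\gamma_n$, which gives the assertions on $\bar r$.

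By Lemma 1.2,
$$Ee^{q\chi R^*}\le E[e^{qR^*};\mathcal E_n(a_q)]+e^{Cqn^{1/8}}Q_\phi(\mathcal E_n(a_q)^c)\le C,$$
so $G\in\mathcal S$. Finally, at $\phi=\theta$ we have $D_\theta''(\theta)=\gamma_n^2$, and $\chi R(\bar\theta)\in\varepsilon\mathcal S$ because $R(\theta)=0$. □

The next lemma is the key step. It covers both deterministic and random $\gamma$.

**Lemma 2.3.** *There is $\delta_1>0$ with the following property. For $0<\ell\le1$, let $F_\infty(u,v)=u\,\gamma(\theta+\ell u,v)$. Then*
$$P(|\nabla_{u,v}F_\infty|\le t)\le Ct^{N/2},\qquad t>0,$$
*uniformly in $\ell$, $v$ and $|\ell u|\le\delta_1$.*

*Proof.* Let $J$ be the Jacobian of the flow of (1.6). The processes $J$ and $J^{-1}$ have all moments, and $\gamma\in\mathcal S$. Variation of constants, with its Itô correction, gives
$$\dot X^\phi_t=J_t\int_0^tJ^{-1}\Big[\dot s\nu_1\,dW(v)+\big\{\dot\mu^\phi-\nabla(s\nu_1)\,\dot s\nu_1\big\}dt'\Big].$$
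Since $\dot\mu^\phi=s\dot s(\nabla\nu_1)\nu_1$, the expression in braces equals $-\dot s\,(\nabla s\cdot\nu_1)\,\nu_1$. The whole perturbation thus points along $\nu_1$, as does
$$\partial_{v_j}X_t^\phi=J_t\int_0^tJ^{-1}s\nu_1\,d(\partial_{v_j}W(v)).$$

Let $S_t=\int_0^t\nabla_x\iota\,J\,dt'$, a row vector. Define vectors in $\mathbb R^{d+1}$ by
$$H_t=(J_t^{-1}\nu_1,\,-S_tJ_t^{-1}\nu_1),\qquad e=(S_1,1),\qquad M=\int_0^1\dot s\,H_t\,dW_t(v),$$
and put $Q^2=\int_0^1(e\cdot H_t)^2dt$. The process $H$ is adapted. Integration by parts in time gives
$$\partial_\phi\gamma^2=\int_0^1\dot\iota\,dt+\mathcal F,\qquad\mathcal F=e\cdot M+O(Q),\qquad\partial_{v_j}\gamma^2=\int_0^1s\,(e\cdot H_t)\,d(\partial_{v_j}W_t(v)).$$
Given $W(v)$ and $B$, the vector $\nabla_v\gamma^2$ is therefore Gaussian in $\mathbb R^N$, with covariance at least $Q^2/C$ times the identity.

We claim that for every $L$,
$$P(|\mathcal F|\ge1,\ Q\le t)\le C_Lt^L.\tag{2.1}$$
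Let $t$ be small and $\Xi=M^\top(\langle M\rangle+t^2\mathrm{Id})^{-1}M$. We use the method of mixtures [5]. Averaging $E\exp(y\cdot M-y^\top\langle M\rangle y/2)\le1$ over $y\sim\mathcal N(0,t^{-2}\mathrm{Id})$ gives
$$E\big[\det(\mathrm{Id}+t^{-2}\langle M\rangle)^{-1/2}e^{\Xi/2}\big]\le1.$$
By the Cauchy-Schwarz inequality, $Ee^{\Xi/4}\le Ct^{-(d+1)/2}$. So, outside an event of probability $O(t^L)$, both $\Xi$ and $|e|$ are at most $t^{-1/2}$. If also $Q\le t$, then
$$|e\cdot M|^2\le(CQ^2+t^2|e|^2)\,\Xi\le Ct^{1/2},$$
and $|\mathcal F|<1$. This proves (2.1).

Choose $\delta_1$ with $\delta_1(1+\sup|\dot\iota|)\le\gamma_0^2/2$. With $\delta=\ell u$,
$$2\gamma\,\partial_uF_\infty=2\gamma^2+\delta\int_0^1\dot\iota\,dt+\delta\mathcal F,\qquad2\gamma\,\nabla_vF_\infty=u\nabla_v\gamma^2.$$
If $|\nabla F_\infty|\le t$ and $t$ is small, the first identity forces $|\delta\mathcal F|\ge\gamma_0^2$. Hence $|\mathcal F|\ge1$ and $|u|\ge\gamma_0^2/|\mathcal F|$, and the second identity gives $|\nabla_v\gamma^2|\le Ct|\mathcal F|$. The required probability is thus at most
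$$P(|\mathcal F|>t^{-1/4})+P(|\mathcal F|\ge1,\,Q\le t^{1/4})+P(Q>t^{1/4},\,|\nabla_v\gamma^2|\le Ct^{3/4})\le Ct^{N/2}.\qquad\square$$

Decrease $\delta_1<\delta_0$ so that $\|D_\phi-D_\theta\|_{C^6}\le a/2$ for every sample when $|\delta|\le\delta_1$. For such $\phi$ we have $\|\bar f-D_\theta\|_{C^6}\le a$ and $\mathcal G\subset\Omega_n$. Put $A_0=4/\gamma_0$ and $t_0=\min\{1,\delta_1/(A_0+1)\}/2$.

Let $0\le z\le t_0\sqrt n$. Call $h:\mathbb R^5\to\mathbb R$ *admissible* if $\|h\|_{C^j}\le C_j/(1+z)$ for all $j$. It may depend on $n$ and $z$, but the $C_j$ may not. Put
$$F=\bar r-\varepsilon h(\bar Z)+n^{-2}v_0,\qquad\ell=\varepsilon z+n^{-1/4}.$$
By Lemma 2.2, $F-\delta\gamma_n\in\varepsilon\mathcal S$ and $|F-\delta\gamma_n|\le\ell$. Consequently
$$|F|\le2\ell\quad\text{implies}\quad|\delta|<A_0\ell<\delta_1.\tag{2.2}$$

Fix a smooth probability density $\omega(v_0,v)$ with compact support in $(-1,1)^{N+1}$. Write $\bar E$ for expectation followed by integration against $\omega$. For a field $H$, let $\|H\|$ be the supremum of the $L^2$ norms of its derivatives of order at most two.

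**Lemma 2.4.** *For $H\in\mathcal S$, the measure $\int_I\bar E[H;F\in\cdot\,]\,d\phi$ has a density $p(t;H)$ on $[-2\ell,2\ell]$, linear in $H$, with*
$$|p(t;H)|\le C\|H\|,\qquad|p(t;H)-p(t';H)|\le C\|H\|\,|t-t'|/\ell.\tag{2.3}$$
*For $\Psi\in C_b^\infty(\mathbb R^5)$,*
$$p(t;G\Psi(\bar Z))=E\Psi(\bar Z|_{\phi=\theta})+O\big((|t|+\varepsilon)\|\Psi\|_{C^3}\big).\tag{2.4}$$

*Proof.* Put $\phi=\theta+\ell u$ with $|u|\le A_0+1$, and $\tilde F=F/\ell$. Since $\varepsilon/\ell\le n^{-1/4}$, all derivatives of $\tilde F$ in $(u,v_0,v)$ are bounded in every $L^q$.

By Lemma 1.3(a), $\|\gamma_n-\gamma\|_q\le C\varepsilon$. Both fields are in $\mathcal S$, so interpolation gives $\|\nabla(\gamma_n-\gamma)\|_q\le Cn^{-1/4}$. Hence $\|\nabla_{u,v}(\tilde F-F_\infty)\|_q\le Cn^{-1/4}$, and Lemma 2.3 yields
$$P(|\nabla\tilde F|\le t)\le Ct^{N/2}\qquad\text{for }t\ge n^{-1/8}.$$
Also $|\nabla\tilde F|\ge\partial_{v_0}\tilde F\ge n^{-2}$. Therefore $P(|\nabla\tilde F|\le t)\le Ct^{N/32}$ for all $t\le1$, and $E|\nabla\tilde F|^{-16}\le C$.

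Let $\omega_0(u)$ be smooth, equal to $1$ for $|u|\le A_0$ and supported in $|u|<A_0+1$. Put $\mathcal TH=-\operatorname{div}(H\nabla\tilde F/|\nabla\tilde F|^2)$. By (2.2) and two integrations by parts, the density is
$$p(t;H)=E\int\mathcal T^2(H\omega_0\omega)\,(\tilde F-t/\ell)^+\,du\,dv_0\,dv.$$
The coefficients of $\mathcal T^2$ are bounded by $|\nabla\tilde F|^{-4}$ times a polynomial in the derivatives of $\tilde F$. Hölder's inequality gives (2.3).

Let $\Psi_0=\Psi(\bar Z|_{\phi=\theta})$, which does not depend on $\phi$. At the two ends of $I$, $F$ is respectively below $-2\ell$ and above $2\ell$. So $\int_Ig(F)\,\partial_\phi F\,d\phi=\int g$ for continuous $g$ supported in $[-2\ell,2\ell]$, whether or not $F$ is monotone. This shows that
$$p(t;\Psi_0\,\partial_\phi F)=E\Psi_0.$$
By Lemma 2.2, the value of $G\Psi(\bar Z)-\Psi_0\,\partial_\phi F$ at $\phi=\theta$ lies in $\varepsilon\mathcal S$. Apply Taylor's formula in $\phi$ and use $\delta-F/\gamma_n\in\varepsilon\mathcal S$. This gives
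$$G\Psi(\bar Z)-\Psi_0\,\partial_\phi F=FH_1+\varepsilon H_2,\qquad\|H_1\|+\|H_2\|\le C\|\Psi\|_{C^3}.$$
Since $p(t;FH_1)=t\,p(t;H_1)$, (2.4) follows from (2.3). □

**Proposition 2.5.** *Let $0\le z\le t_0\sqrt n$, let $h$ be admissible, and let $\mathcal A=\Omega_n\cap\{\sqrt n\,r\ge z+h(Z)\}$. For fixed nonnegative $g\in C^\infty(\bar\Theta)$,*
$$E[g(\widehat\theta);\mathcal A]=\int_z^{z+\log n}p\big(\varepsilon y;\,g(\bar\theta)\,G\,\mathfrak n(y+h(\bar Z))\big)dy+O(\varepsilon\bar\Phi(z)).\tag{2.5}$$
*Moreover,*
$$P(\mathcal A)=E[\bar\Phi(z+h(Z));\Omega_n]+O\big(\varepsilon(1+z)\bar\Phi(z)\big).\tag{2.6}$$

*Proof.* Apply (1.3) to the coupled sample and average over $(v_0,v)$. By Lemma 2.1(c), $\varpi\le C\sqrt n\,\mathfrak n(z)e^{R^*}$ on $\mathcal A$. Where $\sqrt n\,r>z+h+\log n$, this bound holds with the extra factor $e^{-(\log n)^2/4}$. By Lemma 1.2(b) with $q=2$, we may discard that part of $\mathcal A$, and also $\mathcal G^c$, at cost $O(n^{-2}\mathfrak n(z))=O(\varepsilon\bar\Phi(z))$.

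On $\mathcal G\cap\{z\le\sqrt n\,\bar r-h(\bar Z)\le z+\log n\}$, the event $\Omega_n$ holds automatically by (2.2). There Lemma 2.1(c) gives
$$\varpi=\sqrt n\,G\,\mathfrak n(\sqrt n\,F+h(\bar Z))(1+O(\varepsilon)).$$
After this replacement, $\mathcal G^c$ may be restored at the same cost, because $G\in\mathcal S$. The constraint on $\sqrt n\,\bar r-h$ lies between two constraints of the same form on $\sqrt n\,F$, with end points moved by $n^{-3/2}$.

Now disintegrate with respect to $y=\sqrt n\,F$. Lemma 2.4 allows this for weights that are step functions of $y$, and hence, by (2.3), for weights continuous in $y$. Admissibility gives
$$\|\mathfrak n(y+h)\|_{C^3}\le C\mathfrak n(y)e^{C|y-z|},\qquad\int_z^\infty(1+y-z)\,\mathfrak n(y)e^{C(y-z)}dy\le C\bar\Phi(z).\tag{2.7}$$
By (2.3) and (2.7), the displacement of the end points and the factor $1+O(\varepsilon)$ cost $O(\varepsilon\bar\Phi(z))$. This proves (2.5).

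For (2.6), take $g=1$ and insert (2.4) with $\Psi=\mathfrak n(y+h)$. Use (2.7), and recall that at $\phi=\theta$ we have $\bar Z=Z$ on $\mathcal G\subset\Omega_n$. □

To state the main theorem, put
$$K_\phi=\frac12\int_0^1(\tau-1-\log\tau)(\hat X^\phi_t,\phi)\,dt,\qquad L_\phi=\frac12\int_0^1\dot l(\hat X^\phi_t,\theta)\,k(\hat X^\phi_t,\phi)\,dt.$$
For nonnegative $g\in C^\infty(\bar\Theta)$, define a measure on $(0,\infty)$ by
$$m_g(dc)=\int_{\Theta\cap(\theta,\infty)}g(\phi)\frac{\lambda(\phi)}{\lambda(\theta)}\,E\Big[L_\phi\exp\Big(\int_0^1V(\hat X^\phi_t,\phi)dt\Big);\ K_\phi\in dc\Big]d\phi.\tag{2.8}$$

**Theorem 2.6.** *Under (A1)–(A3) there are $c_0>0$ and $C<\infty$ such that the following hold.*

*(a) For all $n$ and all $e^{-c_0n}\le\alpha\le1/2$,*
$$\Big|\frac{P(U_n\le\alpha)}\alpha-1\Big|\le C\sqrt{\frac{\log(1/\alpha)}n}.$$

*(b) Each $m_g$ has a continuous density $\rho_g$ on $(0,c_0]$. If $\alpha_n\ge e^{-c_0n}$ and $n^{-1}\log(1/\alpha_n)\to c>0$, then*
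$$\alpha_n^{-1}E[g(\widetilde\theta_n);\,U_n\le\alpha_n]\to\rho_g(c).$$

*(c) With $\rho:=\rho_1$ and $\rho(0):=1$,*
$$\sup_{e^{-c_0n}\le\alpha\le1/2}\Big|\frac{P(U_n\le\alpha)}\alpha-\rho\Big(\frac{\log(1/\alpha)}n\Big)\Big|\to0.$$

*Proof.* Choose $c_0\le t_0^2/2$ so small that $P(\Omega_n^c)\le C\varepsilon e^{-c_0n}$. Let $z=z_\alpha$, so that $0\le z\le\sqrt{2\log(1/\alpha)}\le t_0\sqrt n$. Define $h_\pm$ by
$$\bar\Phi(z+h_\pm)=\alpha(1\pm C\varepsilon)/w.$$
The derivative of $t\mapsto z_{\alpha e^t}$ is minus the Mills ratio $\bar\Phi/\mathfrak n$ at $z_{\alpha e^t}$. On $[-1,\infty)$ this ratio and all its derivatives are $O(1/(1+|y|))$. Hence $h_\pm$ are admissible. By Lemma 2.1(a), on $\Omega_n$,
$$\{\sqrt n\,r\ge z+h_-(Z)\}\subset\{U_n\le\alpha\}\subset\{\sqrt n\,r\ge z+h_+(Z)\}.\tag{2.9}$$
Since $E[|w-1|;\Omega_n]\le CE|f'(\theta)|\le C\varepsilon$, (2.6) proves (a).

In (b), both $\varepsilon z$ and $\ell$ tend to $t_c=\sqrt{2c}>0$. By Lemma 2.1(b) and part (a), we may replace $\widetilde\theta_n$ by $\widehat\theta$. Apply (2.5) with $h=h_\pm$. By (2.3) and (2.7), replacing the argument $\varepsilon y$ of $p$ by $t_c$ costs $o(\alpha_n)$. Integrating the weight in $y$, we obtain for either outer event $\mathcal A$ in (2.9)
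$$\alpha_n^{-1}E[g(\widehat\theta);\mathcal A]=p_n(t_c)+o(1),\qquad p_n(t):=p\big(t;\,g(\bar\theta)G/w(\bar Z)\big).$$
By (2.3), the $p_n$ are uniformly bounded and uniformly Lipschitz on $[0,3t_c/2]$. It therefore suffices to find their weak limit.

For $|\delta|\le\delta_1$,
$$\frac G{w(\bar Z)}=\frac{\lambda(\bar\theta)}{\lambda(\theta)}\,\frac{\bar q_3}{\sqrt{\bar q_2}}\,e^{\chi R(\bar\theta)}.$$
Fix $\phi\ne\theta$. By Lemma 2.2, the differences
$$\bar\theta-\phi,\qquad F-\delta\gamma_n,\qquad\frac{\bar q_3}{\sqrt{\bar q_2}}+\frac{D_\phi'(\theta)}{\delta\gamma_n},\qquad\chi R(\bar\theta)-R(\phi)$$
tend to zero in probability. The quantities $\delta^2\gamma_n^2/2$ and $-D_\phi'(\theta)$ are the Riemann sums of the path functionals defining $K_\phi$ and $L_\phi$. The weights are uniformly integrable, since $G\in\mathcal S$. For continuous $j$ with compact support in $(0,3t_c/2)$, Lemma 1.3(b) and dominated convergence in $\phi$ give
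$$\int j\,p_n\,dt\to\int_{\phi>\theta}g(\phi)\frac{\lambda(\phi)}{\lambda(\theta)}E\Big[j\big(\sqrt{2K_\phi}\big)\frac{L_\phi}{\sqrt{2K_\phi}}\,e^{\int_0^1V(\hat X_t^\phi,\phi)dt}\Big]d\phi=\int\frac{j(\sqrt{2c'})}{\sqrt{2c'}}\,m_g(dc').$$
By the Arzelà-Ascoli theorem, $p_n$ converges uniformly to a continuous function $p_\infty$. The substitution $c'=t^2/2$ shows that $p_\infty(\sqrt{2c'})$ is a density of $m_g$ near $c$. This proves (b).

Parts (a) and (b) give $|\rho(c)-1|\le C\sqrt c$. Part (c) follows by passing to subsequences along which $n^{-1}\log(1/\alpha)$ converges. □

## 3. Moderate Deviations of the Bayes Estimator

The normal approximation of the Bayes estimator is in general accurate in a much shorter zone, and the first coefficient of its Cramér series is random. With the derivatives of $l$ evaluated at $(X_t,\theta)$, put
$$\Gamma=\frac12\int_0^1\dot l^{\,2}dt,\qquad\Upsilon=\frac1{12\,\Gamma^{3/2}}\int_0^1(3\,\dot l\,\ddot l-\dot l^{\,3})\,dt.$$
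Here $\Gamma$ is the Fisher information, and $\Upsilon$ is bounded by (A1) and (A2).

**Theorem 3.1.** *Under (A1)–(A3), for every $z_0>0$, uniformly in $0\le z\le z_0n^{1/6}$,*
$$\frac{P(\pm T_n>z)}{1-\Phi(z)}=E\exp\Big(\pm\frac{z^3}{\sqrt n}\Upsilon\Big)+O\Big(\frac{1+z}{\sqrt n}\Big).$$
*The same holds with $\ge$ in place of $>$.*

*Proof.* By reflection it suffices to treat the plus sign. On $\Omega_n$ put $t=\Delta\sqrt{nq_1}$ and $\Upsilon_n=q_4/(6q_1^{3/2})$, and extend $\Upsilon_n$ to a $C_b^\infty$ function of $Z$. Since $q_2=q_1-q_4\Delta/3+O(\Delta^2)$,
$$\sqrt n\,r=t-\varepsilon\Upsilon_nt^2+O(\varepsilon^2|t|^3).$$
For $|t|\le2z+2$, Lemma 2.1(b) turns this into $\sqrt n\,r=T_n-\varepsilon\Upsilon_nT_n^2+O(\varepsilon)$, and the quadratic is increasing in that range. For larger $|t|$ we use $\sqrt n\,r/t\in[0.9,1.1]$. It follows that, on $\Omega_n$, both $\{T_n>z\}$ and $\{T_n\ge z\}$ lie between the two events $\{\sqrt n\,r\ge z+h\}$ with
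$$h=-\varepsilon\Upsilon_nz^2\pm C\varepsilon.$$

These $h$ are admissible. Since $\mathfrak n(y)/\bar\Phi(y)=y+O(1/(1+|y|))$ for $y\ge-1$,
$$\bar\Phi(z+h)/\bar\Phi(z)=\exp\{\varepsilon z^3\Upsilon_n+O(\varepsilon(1+z))\}.$$
Now $D_\theta''(\theta)$ and $D_\theta'''(\theta)$ are Riemann sums of $\dot l^{\,2}/2$ and $(3\dot l\ddot l-\dot l^{\,3})/2$, and $E\|f-D_\theta\|_{C^6}\le C\varepsilon$ by Lemma 1.1. Hence $E[|\Upsilon_n-\Upsilon|;\Omega_n]\le C\varepsilon$. Apply (2.6) and Lemma 1.2(a). □

**Corollary 3.2.** *Under (A1)–(A3),*
$$|P(T_n\le z)-\Phi(z)|\le Cn^{-1/2}(1+z^2)e^{-z^2/2},\qquad|z|\le n^{1/6},$$
*and $\sup_{z\in\mathbb R}|P(T_n\le z)-\Phi(z)|\le Cn^{-1/2}$. The ratio $P(T_n>z)/(1-\Phi(z))$ tends to $1$ for $0\le z=o(n^{1/6})$. Unless $\Upsilon=0$ a.s., this convergence is not uniform on $[0,z_0n^{1/6}]$ for any $z_0>0$.*

*Proof.* As $\Upsilon$ is bounded, the ratios in Theorem 3.1 are $1+O(\varepsilon(1+z^3))$. This gives the first and third assertions, and the second follows by monotonicity. If $Ee^{t\Upsilon}=1$ for all $t$ in an interval, then $\Upsilon=0$ a.s. □

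The next result needs neither a parametric model nor observation of $X$.

**Theorem 3.3.** *Let $dY_t=b(X_t)dt+\sigma(X_t)dW_t$, with $X$ as in (1.1), $\sigma>0$ and $b,\mu,\nu_j,\log\sigma\in C_b^\infty$. Put*
$$S_n=\frac{\sum(\Delta Y_i)^2-\int_0^1\sigma^2(X_t)dt}{\big(\frac23\sum(\Delta Y_i)^4\big)^{1/2}}.$$
*Then, uniformly in $0\le z\le n^{1/6}$,*
$$\frac{P(\pm S_n>z)}{1-\Phi(z)}=1+O\Big(\frac{(1+z)(z^2+\log n)}{\sqrt n}\Big).$$

*Proof.* Embed the model in the family $\sigma^2(x,\psi)=\sigma^2(x)e^{\psi\sigma^2(x)}$, $|\psi|<1$, with $\theta=0$. This family satisfies (A1) and (A2). Put $y^2=z^2+2\log n$, so that $y\le2n^{1/6}$ for large $n$.

Let $d_i$ be martingale differences with conditional expectations $E[\exp(|d_i|^{1/2}/C)\mid\text{past}]\le C$. Then, for large $C'$,
$$P\Big(\Big|\frac1n\sum d_i\Big|>C'\varepsilon y\Big)\le C'ne^{-y^2}.\tag{3.1}$$
Indeed, truncation from above at $C^2y^4$ costs at most $Cne^{-y^2}$. For $t=\varepsilon y/(16C^2)$, the truncated variables satisfy $td_i^+\le|d_i|^{1/2}/(2C)$. Their conditional moment generating functions at $t$ are therefore at most $1+O(t^2)$. Chernoff's bound, applied to $\pm d_i$, gives (3.1).

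Write $\sigma_i=\sigma(X_{i-1})$ and $\Gamma_n=(2n)^{-1}\sum\sigma_i^4$. Each of
$$f'(0),\qquad f''(0)-\Gamma_n,\qquad\frac1n\sum\sigma_i^4(\eta_i^4-3),\qquad\sqrt n\Big(\int_0^1\sigma^2(X_t)dt-\frac1n\sum\sigma_i^2\Big)$$
is an average of such martingale differences plus $O(\varepsilon)$. So all four are $O(\varepsilon y)$, and $\Omega_n$ holds, outside an event of probability $O(\varepsilon\bar\Phi(z))$.

Off this event, $\Delta=O(\varepsilon y)$ and $q_2,q_3=\Gamma_n+O(\varepsilon y)$. Also $\sum(\Delta Y_i)^2-n^{-1}\sum\sigma_i^2=-2f'(0)$. Hence both $S_n$ and $\sqrt n\,r$ equal $-\sqrt{n/\Gamma_n}\,f'(0)+O(\varepsilon y^2)$. Apply (2.6) with the admissible constants $h=\pm C\varepsilon y^2$. The other tail follows by reflection. □

## Remarks

(1) Take $\sigma^2(x,\theta)=\theta\sigma_0^2(x)$ with $\bar\Theta\subset(0,\infty)$, the model of [3] with a diffusion covariate. Then $k=\phi/\theta-1$ is nonrandom, and (2.8) becomes
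$$\rho(c)=\frac{\phi\lambda(\phi)}{\theta\lambda(\theta)}\,E\exp\int_0^1V(\hat X_t^\phi,\phi)dt,\qquad\text{where }\phi>\theta\text{ solves }k-\log(1+k)=2c.$$
For $\sigma_0=1$, $b=0$ and a flat prior, $\rho(c)=1+2\sqrt c+O(c)$. So the bound in Theorem 2.6(a) has the right order at exponential levels. The range $\log(1/\alpha)=o(n)$, in which the ratio tends to $1$, cannot be enlarged in general.

(2) Decrease $c_0$ so that $\rho>0$. Conditionally on $\{U_n\le e^{-cn}\}$, the Bayes estimator converges in law, and the limit integrates $g$ to $\rho_g(c)/\rho(c)$. In Remark (1) this limit is a point mass, as in classical large deviation theory. If instead $K_\phi$ has a density for each $\phi>\theta$, then (2.8) and Fubini's theorem show that the limit is absolutely continuous for almost every $c$. There is then no dominating point.

(3) The constant $c_0$ is not explicit, and levels below $e^{-c_0n}$ are not treated. Vector parameters, unbounded coefficients and models in which $\dot l$ vanishes are also outside the present proofs.
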